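# Privacy against Statistical Matching: Arbitrary Association Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized services collect long data traces, and pseudonyms do not protect these traces from an adversary who knows each user's statistics. Takbiri, Houmansadr, Goeckel and Pishro-Nik showed that correlation makes matters worse: if $n$ users with binary data form disjoint groups of correlated users, then $n^{2/s+\alpha}$ samples per user expose a group of fixed size $s$. In this paper, we allow any association graph whose edges are statistically detectable. First, we show that $\kappa^2\,\mathrm{polylog}(n)$ samples expose every user, where $\kappa$ is the largest value of $N^{1/s}$ such that the graph has $N$ interchangeable $s$-tuples of vertices. Next, we include obfuscation, and show that with three or more states a polynomial number of samples defeats every vanishing noise level. Finally, we prove a converse. For i.i.d. data and worst-case correlations, our bounds are optimal up to logarithmic factors on every graph, and up to an arbitrarily slowly growing factor for $\Theta(n)$ isomorphic groups of fixed size.

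**Index Terms:** Information Theoretic Privacy, Anonymization, Obfuscation, Inter-User Correlation, Graph Automorphisms.

## I. Introduction

Navigation, health monitoring and smart-home services all need a running record of what their users do. Two common protections are to replace names by pseudonyms and to perturb the reported values. An adversary who knows the users' habits can attack both by comparing the statistics of each trace with those habits. The designer therefore needs to know how many samples can be released under one pseudonym.

For independent users, this question was studied in [3], [4], where the critical length for binary traces is about $n^2$. Takbiri et al. [1] observed that correlation between users shortens it. Their main theorem assumes that the association graph consists of disjoint groups, and shows that $n^{2/s+\alpha}$ samples expose a member of a group of size $s$. The journal version [2] gives the proofs and discusses how the method applies to more general graphs. Gaussian data and learned profiles are treated in [5], [6]. These results give sufficient conditions, and their attack first finds a group and then a user inside it. The corresponding noise scale $n^{-1/s}$ also appears in the matching of Gaussian point clouds in dimension $s$ [7]. Separately, [8] relates the de-anonymization of networks to their symmetry.

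Real relationships overlap, so an association graph may well be connected, and group size then says little about privacy. To our knowledge, no threshold was known for a general graph.

We obtain such a threshold in terms of one graph parameter $\kappa$. We first treat anonymization alone (Theorem 1); the main tool is a bound, valid for every graph, on the number of minimal automorphisms that move a given vertex. We next add obfuscation (Theorems 2–4). This removes the factor $n^\alpha$ from the i.i.d. results of [1] and enlarges the known no-privacy region polynomially for non-binary data. Finally, we prove the converse (Theorem 5). The two longer proofs are in the appendices.

## II. Framework

We follow the setting of [1], [4]. The users form the set $V=\{1,\dots,n\}$, and $X_u(k)\in\{0,\dots,r-1\}$ is the sample of user $u$ at time $k\le m=m(n)$. The alphabet size $r\ge2$ is fixed. We write $\|\cdot\|$ for the maximum norm. The constants $C,c>0$ may change from line to line and depend only on quantities declared fixed.

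*Data Samples Model:* The profile $p_u$ is the distribution of $X_u(k)$. Profiles are drawn independently from a density on the simplex that is bounded by a fixed $\delta$. The joint law of $(X_u(k))_{u\in V}$ has these marginals; it may be random and may depend on all profiles. Given this law, samples are i.i.d. over time, except in Section IV-C.

*Association Graph:* The *strength* of a pair of users is
$$\max_{i,j}\big|P(X_u(k)=i,X_v(k)=j)-p_u(i)p_v(j)\big|.$$
The pairs of positive strength form a deterministic graph $G$, with automorphism group $\Gamma$. Put $\tau=\sqrt{2\ln n/m}$. We call $G$ *detectable* if every edge has strength at least $25\tau$. For constant strengths this asks only that $m\ge C\ln n$. Some such condition is needed to reconstruct $G$, and one is implicit in [1, Lemma 1]: the test used to prove it in [2] has the larger threshold $m^{-1/5}$.

*Obfuscation Model:* Each user independently draws $R_u$ uniformly from $[0,a_n]$. Each sample is replaced, with probability $R_u$, by a uniformly chosen different symbol, giving $Z_u(k)$. We assume $a_n\le1/4$ and $a_n\to0$. With $J$ the all-ones matrix, the channel of user $u$ is $W_{\theta_u}$, where
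$$W_\theta=(1-\theta)I+\frac{\theta}{r}J,\qquad \theta_u=\frac{rR_u}{r-1}\le\bar\theta=\frac{ra_n}{r-1}\le\frac12 .$$
Thus $Z_u(k)$ has distribution $q_u=W_{\theta_u}p_u$.

*Anonymization Model:* An independent uniform permutation $\Pi$ gives $\mathbf Y_{\Pi(u)}=\mathbf Z_u$. We write $\hat q_v$ for the empirical distribution of $\mathbf Y_v$.

*Adversary Model:* The adversary knows $\mathbf Y$, $G$, the profiles $\mathbf p$ and both mechanisms. The realizations of $\Pi$, of the $R_u$ and of the joint law are not disclosed.

**Definition 1** ([3], [4]). User $u$ has *perfect privacy* if $I(X_u(k);\mathbf Y\mid\mathbf p)\to0$ for every $k$. User $u$ has *no privacy* if, for every $k$, some estimator of $X_u(k)$ has error probability $P_e(u,k)\to0$.

**Definition 2.** An *$(N,s)$ clone system* is a family of $N$ disjoint ordered $s$-tuples of distinct vertices, called *blocks*, with the following property: exchanging any two blocks entry by entry, while fixing all other vertices, is an automorphism. Vertices in the same position of different blocks are *copies* of each other. Let
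$$\kappa(G)=\max\{N^{1/s}: G\text{ has an }(N,s)\text{ clone system}\}\ge1 .$$
Let $G_u$ be the union of the components of $G$ isomorphic to that of $u$, and put $\kappa_u=\kappa(G_u)\le\kappa(G)$.

## III. Impact of an Arbitrary Association Graph on Privacy Using Anonymization

### A. Matching the Association Graph

The first step is the covariance test of [1], [2]. The adversary joins two pseudonyms if some empirical covariance between their symbol indicators exceeds $3\tau$ in absolute value. Call the resulting graph $\hat G$.

**Lemma 1.** With or without obfuscation, the following hold with probability at least $1-2r^2/n^2$:

- $\|\hat q_{\Pi(w)}-q_w\|\le\tau$ for all $w$;
- $\hat G$ is a subgraph of $\Pi(G)$ and contains every edge of strength at least $25\tau$.

*Proof.* There are at most $r^2n^2$ single and pair frequencies. By Hoeffding's inequality, each deviates by more than $\tau$ with probability at most $2n^{-4}$. If none does, all empirical covariances are accurate to $3\tau$. Obfuscation multiplies a covariance by $(1-\theta_u)(1-\theta_v)\ge1/4$, and $25\tau/4>6\tau$. ∎

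Once the graph is known, $\Pi$ is determined up to an automorphism. A union bound over all of $\Gamma$ is too weak, so we isolate the automorphisms that matter for one user.

Let $S(g)$ be the set of vertices moved by $g$. The *rank* of $g$ is $|S(g)|$ minus the number of cycles of $g$ in $S(g)$, so it is at least $|S(g)|/2$. If $gU=U$, let $g_U$ equal $g$ on $U$ and the identity elsewhere. An automorphism $g$ is *$u$-minimal* if $gu\ne u$ and there is no $g$-invariant $U$, with $u\in U\subsetneq S(g)$, for which $g_U$ is an automorphism.

**Lemma 2.** Let $n\ge3$. Any graph $G$ on at most $n$ vertices has at most $\big(C\kappa(G)\ln^8n\big)^\ell$ $u$-minimal automorphisms of rank $\ell$, where $C$ is an absolute constant.

The proof is in Appendix A. We combine this count with the cycle-by-cycle union bound that Russell and Sundaram [9] used for random colorings.

**Lemma 3.** Let $(\omega_w)_{w\in V}$ be i.i.d., and let $\rightsquigarrow$ be a relation with $P(\omega_w\rightsquigarrow y)\le\eta$ for every $y$. Then
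$$P\big(\exists g\in\Gamma:\ gu\ne u,\ \ \omega_w\rightsquigarrow\omega_{gw}\text{ for all }w\big)\le C\kappa_u\eta\ln^8n .$$

*Proof.* Such a $g$ restricts to an automorphism of $G_u$. Take a smallest invariant set $U\ni u$ for which $g_U$ is an automorphism of $G_u$. Then $g_U$ is $u$-minimal and satisfies the relation on its support.

For a fixed cycle $(w_1,\dots,w_j)$, keep only the conditions $\omega_{w_i}\rightsquigarrow\omega_{w_{i+1}}$ for $i<j$. Integrating over $\omega_{w_1},\omega_{w_2},\dots$ in this order bounds their probability by $\eta^{j-1}$. Hence a fixed permutation of rank $\ell$ satisfies the relation on its support with probability at most $\eta^\ell$. By Lemma 2, the total is at most $\sum_{\ell\ge1}x^\ell$, where $x=C\kappa_u\eta\ln^8n$. This is at most $2x$ if $x\le1/2$, and otherwise the bound $2x$ is trivial. ∎

### B. i.i.d. Two-State Model

Our main result is that slightly more than $\kappa_u^2$ samples expose user $u$, whatever the shape of the graph.

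**Theorem 1.** In the two-state model without obfuscation, let $G$ be any detectable association graph. Then the adversary can achieve, for all $u$ and $k$,
$$P_e(u,k)\le \frac{C\kappa_u(\ln n)^{17/2}}{\sqrt m}+\frac{C}{n^2}.$$
In particular, user $u$ has no privacy if $m=\omega(\kappa_u^2\ln^{17}n)$.

*Proof.* The adversary selects any isomorphism $\varphi:G\to\hat G$ with $\|p_w-\hat q_{\varphi(w)}\|\le\tau$ for all $w$, and outputs $Y_{\varphi(u)}(k)$. On the event of Lemma 1, $\Pi$ is such an isomorphism. Moreover, $g=\Pi^{-1}\varphi$ lies in $\Gamma$ and satisfies $\|p_w-p_{gw}\|\le2\tau$ for all $w$. The output is correct unless $gu\neq u$. Apply Lemma 3 with $\eta=4\delta\tau$. ∎

*Discussion:* Suppose the component of $u$ has $s$ vertices and maximum degree $\Delta$, and $G_u$ has $N$ components. Then
$$N^{1/s}\le\kappa_u\le\max\{N^{1/s},\Delta+1\}.$$
Indeed, the components form a clone system. In any clone system, if a vertex $w$ has a neighbor $z$ outside its own block, then $z$ is adjacent to the copy of $w$ in every block not containing $z$, so there are at most $\Delta+1$ blocks. Otherwise the blocks are unions of components.

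For fixed $s$, Theorem 1 therefore replaces the $n^{2/s+\alpha}$ of [1, Theorem 1] by $N^{2/s}\,\mathrm{polylog}(n)$, where $N\le n/s$. It also covers connected graphs, whose behavior varies widely:

- If every nontrivial automorphism moves at least $2\log_2n$ vertices, as in large cycles, grids and hypercubes, then $\kappa\le2$. With constant strengths, polylogarithmically many samples suffice.
- Take a clique of $N\ge3$ vertices and attach a path of $s-1$ new vertices to each. This is a single group of $n=Ns$ users, yet $\kappa=N^{1/s}$. By Theorem 5, it can protect identities as well as $N$ separate groups of size $s$.

## IV. Privacy Using Anonymization and Obfuscation

### A. i.i.d. $r$-States Model

Sampling blurs a profile in all $r-1$ directions, whereas obfuscation moves it along only one line. The number of distinguishable profiles is therefore of order
$$L=\frac{m^{(r-1)/2}}{1+a_n\sqrt m}.$$
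To make this precise, let $d(p,q)=\min_{0\le\theta\le\bar\theta}\|W_\theta p-q\|$. For every distribution $q$ and every $x>0$,
$$P\big(d(p_w,q)\le x\big)\le Cx^{r-2}(x+a_n).\tag{1}$$
Indeed, the event places $p_w$ within $2x$ of the segment $\{W_\theta^{-1}q:0\le\theta\le\bar\theta\}$, which has length at most $4a_n$. This neighborhood is covered by $C(1+a_n/x)$ cubes of dimension $r-1$ and side $Cx$.

**Theorem 2.** In the $r$-states model with obfuscation, let $G$ be any detectable association graph. Then the adversary can achieve
$$P_e(u,k)\le\frac{C\kappa_u(\ln n)^{(r+15)/2}}{L}+a_n+\frac C{n^2}.$$

*Proof.* Select any isomorphism $\varphi:G\to\hat G$ with $d(p_w,\hat q_{\varphi(w)})\le\tau$ for all $w$, and output $Y_{\varphi(u)}(k)$. On the event of Lemma 1, $\Pi$ qualifies, and $g=\Pi^{-1}\varphi$ satisfies $d(p_w,q_{gw})\le2\tau$ for all $w$. Apply Lemma 3 to $\omega_w=(p_w,q_w)$. By (1), we may take $\eta=C(\ln n)^{(r-1)/2}/L$. Finally, $P(Z_u(k)\ne X_u(k))\le a_n$. ∎

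### B. Groups of Fixed Size

In the setting of [1], the logarithms can be removed.

**Theorem 3.** In the $r$-states model with obfuscation, let the component of user 1 have fixed size $s$. Suppose that

- $L^s/n\to\infty$;
- either $G$ is detectable, or all components have size at most a fixed $s_0$ and, with probability tending to one, the edges in the component of user 1 have strength at least $25\tau$.

Then user 1 has no privacy.

*Proof.* Let the component be $\{1,\dots,s\}$. Choose $\lambda\to\infty$, $\lambda\ge1$, with $n(\lambda^{r-1}/L)^s\to0$, and put $x=\lambda/\sqrt m$. The adversary finds an ordering $(v_1,\dots,v_s)$ of a component of $\hat G$ with $d(p_i,\hat q_{v_i})\le x$ for all $i$, and outputs $Y_{v_1}(k)$.

By Lemma 1 and Hoeffding's inequality, with probability tending to one the true tuple passes this test and every candidate lies inside a true component of bounded size. There are at most $Cn$ tuples inside such components.

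Fix such a tuple of users $(w_1,\dots,w_s)$ in another component, and let $D=\max_i d(p_i,q_{w_i})$. By (1) and independence, for $j\ge1$,
$$P(D\le jx)\le C\big((j\lambda)^{r-1}/L\big)^s.$$
Given profiles and noise parameters with $D>jx$, Hoeffding's inequality shows that the tuple passes with probability at most $2re^{-2(j-1)^2}$. Summing over $D\le x$ and the ranges $jx<D\le(j+1)x$, it passes with probability at most $C(\lambda^{r-1}/L)^s=o(1/n)$.

The same calculation with one coordinate shows that each of the users $2,\dots,s$ passes in the first position with probability at most $C\lambda^{r-1}/L\to0$. Thus $v_1=\Pi(1)$ with probability tending to one. Since $a_n\to0$, the result follows. ∎

*Discussion:* The strength condition on the component of user 1 is automatic if its joint law does not change with $n$. For $r=2$, the first hypothesis reads $m=\omega(n^{2/s})$ and $a_n=o(n^{-1/s})$. This removes the polynomial margins in [1, Theorems 1 and 4].

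For $r\ge3$, the attack of [2] needs a polynomially small $a_n$. Theorem 3 shows that $m\ge n^{2/(s(r-2))}$ suffices for *every* $a_n\to0$. This also corrects a statement about independent users. In [2, Discussion 2], following [4], the condition $a_n=O(n^{-1/(r-1)-\beta})$ is said to be necessary for no privacy. However, $r=3$, $s=1$, $m=n^2$ and $a_n=1/\ln n$ give $L\sim n\ln n$, and hence no privacy.

### C. Markov Chain Model

Now let each trace be a stationary Markov chain whose transition matrix $A_u$ is known to the adversary. As in [1], the matrices share a transition graph with edge set $E$, and their $d_0=|E|-r\ge1$ free entries are i.i.d. across users with a bounded density. We assume in addition that they lie in a fixed compact set of irreducible, aperiodic, invertible matrices. Noise then reveals itself by breaking the Markov property.

**Theorem 4.** In this model, let $G$ be any graph such that the adversary can reconstruct $\Pi(G)$ with probability tending to one. If $m=\omega\big((\kappa_u\ln^8n)^{2/d_0}\ln n\big)$, then user $u$ has no privacy for every noise level $a_n\to0$.

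*Proof.* Let $\Lambda(A,\theta)$ be the law of three consecutive obfuscated samples, and put $x=\|\Lambda(A,\theta)-\Lambda(A',\theta')\|$. We claim that $\|A-A'\|\le Cx$.

By symmetry, assume $\theta\le\theta'$, and write $W_{\theta'}=W_\varepsilon W_\theta$ with $0\le\varepsilon\le1/2$. Inverting $W_\theta$ in each coordinate gives $\|\Lambda(A,0)-\Lambda(A',\varepsilon)\|\le Cx$. Fix the middle symbol to be $0$. The resulting $r\times r$ slice of $\Lambda(A,0)$ has rank one. With $\pi'$ the stationary law of $A'$, the slice of $\Lambda(A',\varepsilon)$ is
$$W_\varepsilon\,\mathrm{diag}(\pi')\,A'\,\mathrm{diag}\big(W_\varepsilon(\cdot,0)\big)\,A'\,W_\varepsilon .$$
By compactness, its least singular value is at least $c\varepsilon$. Thus $\varepsilon\le Cx$, and $\|\Lambda(A,0)-\Lambda(A',0)\|\le Cx$. Dividing pair probabilities by stationary probabilities, which are bounded below, proves the claim.

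The Hoeffding inequality of [10] implies the following. If the $j$-step kernel of a stationary chain dominates $\lambda$ times a fixed probability measure, then the frequency of any set of states deviates from its mean by more than $y\ge C/m$ with probability at most $2e^{-cmy^2}$, where $c,C$ depend only on $j,\lambda$. By compactness, this applies uniformly to the chain of three consecutive pairs $(X_w(k),Z_w(k))$. So, with probability tending to one, all empirical triple laws are accurate to $\tau'=C\sqrt{\ln n/m}$.

The adversary selects an isomorphism $\varphi$ such that, for each $w$, the empirical triple law of $\mathbf Y_{\varphi(w)}$ is within $\tau'$ of $\Lambda(A_w,\theta)$ for some $\theta\in[0,\bar\theta]$. Then $\Pi$ qualifies, and $g=\Pi^{-1}\varphi$ satisfies $\|A_w-A_{gw}\|\le C\tau'$ for all $w$. Apply Lemma 3 with $\eta=C(\tau')^{d_0}$, and use $a_n\to0$. ∎

## V. Achieving Privacy in the Presence of a Clone System

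We return to i.i.d. data and show that clone systems are a real obstacle to the adversary. Say that $G$ *supports strength* $\rho>0$ if there is a centered random vector $\xi\in[-1,1]^V$ with $|\mathbb E\xi_v\xi_w|\ge\rho$ on edges and $\mathbb E\xi_v\xi_w=0$ on all other pairs $v\ne w$.

Any two-state model with edge strengths at least $\rho$ supplies such a vector, namely its centered samples under a fixed joint law. Also, every graph supports some strength. If its edges are covered by cliques, with at most $j$ cliques at each vertex, give the cliques independent fair signs and let $\xi_v$ be the average of the signs at $v$ (zero if there are none). This gives $\rho=1/j^2$.

**Theorem 5.** Let all profile entries be at least a fixed $b>0$, and let $G$ support strength $\rho$. There is a data model with association graph $G$ and edge strengths at least $b^2\rho/16$ that has the following property. Suppose that

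- user $u$ belongs to an $(N,s)$ clone system, where $N$ and $s$ may depend on $n$;
- $m\to\infty$ and $L=o(N^{1/s})$.

Then every adversary finds $\Pi(u)$ with probability $o(1)$ and has $P_e(u,k)\ge b/2-o(1)$. If the copies of $u$ are pairwise nonadjacent, then $u$ has perfect privacy.

The proof is in Appendix B.

*Discussion:* By Theorems 2 and 5, the value of $L$ needed to expose every user, in the worst case over joint laws with detectable edges, is $\kappa(G)$ up to a polylogarithmic factor. For binary data without obfuscation, this means $m\approx\kappa(G)^2$. If the degrees are polylogarithmic, the discussion after Theorem 1 shows that the bounds match for each user separately. If there are $\Theta(n)$ isomorphic groups of fixed size $s$, then $L^s/n\to\infty$ gives no privacy, while $L^s/n\to0$ gives perfect privacy in the model of Theorem 5.

## VI. Conclusion

The protection that an association graph offers against statistical matching is governed by its interchangeable tuples of users, and the disjoint groups of [1] are one instance. Obfuscation with one random parameter per user hides at most one dimension of an i.i.d. profile, and none of an invertible Markov profile. We have not optimized the logarithmic factor and do not claim that the general attack is efficient. A threshold for each individual user in graphs of large degree, and a converse for Markov data, remain open.

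## Appendix A: Proof of Lemma 2

Steps 1 and 2 adapt two ideas from graph isomorphism testing: Babai's random distinguishing sets [11] and Zemlyachenko's valence reduction (see [12]). The remaining steps encode a minimal automorphism while paying the factor $\kappa$ at most once per unit of rank.

Write $\kappa=\kappa(G)$ and $t=\lceil3\ln^2n\rceil$, and let $\mathcal N(y)$ be the neighborhood of $y$ in $G$. Fix $j\le2\ell$. Let $\mathcal F$ be the set of $u$-minimal automorphisms of rank $\ell$ that move exactly $j$ vertices.

*Step 1: A distinguishing set.* Put each vertex in a set $T$ independently with probability $1/\ln n$. With probability at least $1-\frac12n^2e^{-t/\ln n}\ge3/4$,
$$T\text{ meets every set }\mathcal N(y)\triangle\mathcal N(y')\text{ of size greater than }t.\tag{2}$$
For each $g\in\mathcal F$, Markov's inequality gives $|T\cap S(g)|\le4j/\ln n$ with probability at least $3/4$. By averaging, some $T$ satisfies (2) and has $|T\cap S(g)|\le4j/\ln n$ for at least half of the $g\in\mathcal F$. Fix this $T$. We count those $g$.

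*Step 2: A sparse graph.* Let $K\le\Gamma$ be the pointwise stabilizer of $T$. Two vertices $y,y'$ in one $K$-orbit have the same neighbors in $T$, so $|\mathcal N(y)\triangle\mathcal N(y')|\le t$ by (2).

For $K$-orbits $O,O'$, possibly equal, let $\mu_{OO'}$ be the fraction of pairs in $O\times O'$ that are adjacent. Form a simple graph $H$ from $G$ by complementing adjacency between $O$ and $O'$ whenever $\mu_{OO'}>1/2$. Each vertex of either orbit is adjacent in $G$ to a fraction $\mu_{OO'}$ of the other. Hence, for $y\in O$,
$$\begin{aligned}\deg_H(y)&\le\sum_{O'}|O'|\min\{\mu_{OO'},1-\mu_{OO'}\}\le\sum_{O'}2|O'|\mu_{OO'}(1-\mu_{OO'})\\&=\frac1{|O|}\sum_{y'\in O}|\mathcal N(y)\triangle\mathcal N(y')|\le t .\end{aligned}$$

The group $K$ preserves $H$. Conversely, a permutation that preserves $H$ and each $K$-orbit is an automorphism of $G$. Let $Q$ be a component of $H$, with distinct images $h_1Q,\dots,h_NQ$ under $K$. Exchanging $h_iQ$ and $h_{i'}Q$ by $h_{i'}h_i^{-1}$ and its inverse preserves $H$ and each orbit. So these images form a clone system, and
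$$Q\text{ has at most }\kappa^{|Q|}\text{ images under }K.\tag{3}$$

*Step 3: Recording $g$ near $T$.* Write $S=S(g)$. Record the triples $(y,gy,g^{-1}y)$ for $y\in T\cap S$. There are at most $(n^3+1)^{4j/\ln n}\le e^{16j}$ possible records.

A record determines $T^+=T\cup g^{-1}T$ and the restriction of $g$ to $T^+$. For each record, fix $g_0\in\Gamma$ with this restriction. Let $K^+=K\cap g^{-1}Kg$ be the pointwise stabilizer of $T^+$, so that $g\in g_0K^+$. Call $y$ *pinned* if its $K^+$-orbit has at most $2t+1$ elements. Given the record, three facts hold.

(a) If $y$ is pinned, then $gy$ has at most $2t+1$ possible values.

(b) If $yz$ is an edge of $H$ and $gy$ is known, then $gz$ has at most $t$ possible values. This is because $gH=g_0H$ is known and has maximum degree at most $t$.

(c) If $y$ is not pinned, then $g$ maps the $H$-neighbors of $y$ onto the $H$-neighbors of $gy$.

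To prove (c), let $H^*=H\triangle g^{-1}H$, which has maximum degree at most $2t$. Since $g$ preserves $G$, a pair $yz$ lies in $H^*$ exactly when one, but not both, of the pairs $\{y,z\}$ and $\{gy,gz\}$ was complemented. Replacing $y$ by $y'\in K^+y$ changes neither the $K$-orbit of $y$ nor that of $gy$. So if $yz\in H^*$, then $y'z\in H^*$ for every $y'\in K^+y\setminus\{z\}$. This would give $z$ more than $2t$ neighbors in $H^*$. Hence $y$ is isolated in $H^*$, which proves (c).

*Step 4: Exploring the support.* Call the components of the induced graph $H[S]$ *pieces*. A piece is *free* if it is a whole component of $H$ and has no pinned vertex. By (c), the image of a free piece is a component of $H$ contained in $S$, and so is a piece.

We reveal the pieces one at a time, each with the values of $g$ on it, starting with the piece containing $v=u$. Let $U\ne S$ be the union of the revealed pieces, and let $Q$ be the latest one. The next piece is the one containing the vertex $v$ given by the first applicable rule.

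1. If $Q$ is free and $gQ$ is unrevealed, take $v=\min gQ$.
2. If $gU\ne U$, take $v=\min(gU\setminus U)$.
3. Take the least $v\notin U$ that is adjacent in $G$ to exactly one of $y,gy$ for some $y\in U$.

In the third case, $g_U$ is not an automorphism, by minimality. It preserves adjacency inside $U$ and inside the complement of $U$, so the required $v$ exists. This $v$ is moved by $g$, since $g$ is an automorphism. In all three cases, $v$ lies in $S\setminus U$ and is determined by what has been revealed.

A *run* is a maximal string of consecutive pieces in which every piece after the first was selected by rule 1. A free piece $Q$ is *closing* if $gQ$ is the first piece of the run containing $Q$. Otherwise it is *open*. We record in advance the sequence of piece sizes and types (not free, closing, or open). There are at most $4^j$ such sequences.

*Step 5: The cost of a piece.* Let the next piece $Q\ni v$ have size $x$.

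Suppose $Q$ is not free. Encoding a spanning tree rooted at $v$ shows that there are at most $(4t)^x$ choices for $Q$. Either $Q$ has a pinned vertex, or it has an $H$-neighbor outside $Q$. Such a neighbor lies outside $S$ and is therefore fixed by $g$. By (a) or (b), some vertex determined by $Q$ has at most $3t$ possible images. By (b), the other images then have at most $t^{x-1}$ choices. The total is at most $(12t^2)^x$.

Suppose $Q$ is free. Then $Q$ is the $H$-component of $v$, so it is known. The set $gQ$ is known if $Q$ is closing. If $Q$ is open, $gQ$ has at most $\kappa^x$ possible values, by (3) and $g\in g_0K$. Given $gQ$, there are at most $xt^{x-1}\le(12t^2)^x$ choices for $g$ on $Q$.

*Step 6: Open pieces contain at most $\ell$ vertices in total.* It suffices to show that every cycle of $g$ in $S$ has a vertex outside the open pieces. This is clear if the cycle meets a piece that is not free. Otherwise, $g$ permutes the pieces meeting the cycle cyclically. Let $Q$ be the first of these to be revealed. It was not selected by rule 1, since $g^{-1}Q$ was not revealed earlier, so it starts a run. Rule 1 then selects the rest of these pieces consecutively, and the last one is closing.

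Combining the steps gives
$$|\mathcal F|\le2\,e^{16j}\,4^j\,(12t^2)^j\,\kappa^\ell .$$
Summing over $j\le2\ell$ gives at most $(Ct^4\kappa)^\ell$, which proves the lemma. ∎

## Appendix B: Proof of Theorem 5

We first bound the posterior of a shuffled sample, using a standard change of measure and a first-moment argument.

**Lemma 4.** Let $(A_i,D_i)$, $i\le N$, be i.i.d. Suppose that, given $A_i$, the variable $D_i$ has density $\psi(A_i,\cdot)\le M(A_i)$ with respect to a probability measure $\nu$. Let $\sigma$ be an independent uniform permutation, and put $\tilde D_{\sigma(i)}=D_i$ and $\pi_j=P(\sigma(1)=j\mid A,\tilde D)$. Then, with $\mu=\mathbb E\sqrt{M(A_1)}$,
$$\mathbb E\sum_j\pi_j^2\le7\,(\mu^2/N)^{1/4}.$$

*Proof.* Draw $\sigma'$ from the posterior of $\sigma$, independently of $\sigma$ given $(A,\tilde D)$. The left side equals $P(\sigma'(1)=\sigma(1))$. Put $y=\mu\sqrt N\ge1$, and let $B$ count the indices $i$ with $\sigma'(i)=\sigma(i)$ and $M(A_i)\le y$.

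Use the reference measure under which the $\tilde D_i$ are i.i.d. with law $\nu$ and independent of $A$, with $\sigma'$ generated by the same rule. Each value of $\sigma$ then has weight $\frac1{N!}\prod_i\psi(A_i,\tilde D_{\sigma(i)})$.

Fix a set $U$ of $j$ indices, and fix the restriction of $\sigma$ to the complement of $U$; there are $N!/j!$ such restrictions. At most one extension agrees with $\sigma'$ on $U$. If all of $U$ is counted by $B$, the factors indexed by $U$ have product at most $y^j$. The product of the other factors has reference expectation one. Therefore
$$P(B\ge j)\le\binom Nj\frac{y^j}{j!}\le\Big(\frac{e^2Ny}{j^2}\Big)^j .$$
This is at most $4^{-j}$ for $j\ge2e\sqrt{Ny}$, so $\mathbb EB\le6\sqrt{Ny}$. By symmetry and Markov's inequality,
$$P(\sigma'(1)=\sigma(1))\le\frac{\mu}{\sqrt y}+6\sqrt{\frac yN}=7(\mu^2/N)^{1/4}.\qquad∎$$

*Step 1: The data model.* Let $\mathbf e_i$ be the point mass at symbol $i$, and put $\mathbf e=\mathbf e_0-\mathbf e_1$. Independently draw $\gamma$ uniformly from $\Gamma$, amplitudes $\beta_w$ uniformly from $[b/4,b/2]$, and i.i.d. copies $\xi(k)$ of $\xi$. Given these and the profiles, draw all samples independently, with
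$$X_w(k)\sim p_w+\beta_w\,\xi_{\gamma w}(k)\,\mathbf e .$$
Given $(\mathbf p,\beta,\gamma)$, the samples are i.i.d. over time with marginals $p_w$. The strength of a pair $v,w$ is $\beta_v\beta_w|\mathbb E\xi_{\gamma v}\xi_{\gamma w}|$. Hence the association graph is $G$, with edge strengths at least $b^2\rho/16$.

*Step 2: Separating private and shared randomness.* Put
$$\alpha_w=(1-\theta_w)\beta_w,\qquad \mathbf h=\tfrac12(\mathbf e_0+\mathbf e_1),\qquad q_w^\circ=\frac{q_w-b\mathbf h}{1-b}.$$
The distribution $q_w^\circ$ has all entries at least $b/2$. The conditional law of $Z_w(k)$ is
$$(1-b)\,q_w^\circ+b\,\big(\mathbf h+b^{-1}\alpha_w\xi_{\gamma w}(k)\mathbf e\big).$$
We may therefore generate $\mathbf Z$ as follows, without changing the joint law of $(\mathbf p,\mathbf Z)$. Draw a count vector $c_w$ from the multinomial law with parameters $(m,q_w^\circ)$, and arrange its symbols in uniformly random order. Then, independently with probability $b$ at each time $k$, replace the symbol by a draw from $\mathbf h+b^{-1}\alpha_w\xi_{\gamma w}(k)\mathbf e$. The profile now affects the trace only through $D_w=(c_w,\alpha_w)$, and the pairs $(p_w,D_w)$ are i.i.d.

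*Step 3: The density of $D_w$.* For every count vector $z$,
$$P(c_w=z\mid p_w,\theta_w)\le Cm^{-(r-1)/2}e^{-m\|z/m-q_w^\circ\|^2}.\tag{4}$$
Indeed, the left side equals the probability of $z$ under the parameter $z/m$, multiplied by $e^{-m\,\mathrm{KL}(z/m\|q_w^\circ)}$. By Pinsker's inequality, the second factor is at most $e^{-2m\|z/m-q_w^\circ\|^2}$. If all entries of $z/m$ are at least $b/4$, Stirling's formula gives (4). Otherwise $\|z/m-q_w^\circ\|\ge b/4$, and half of the exponent supplies the polynomial factor.

Let $\varepsilon_w=\max_i|p_w(i)-1/r|$. Some coordinate of $q_w^\circ$ is affine in $\theta_w$ with slope at least $\varepsilon_w$ in absolute value. So the average over $\theta_w$ of the exponential in (4) is at most
$$\min\Big\{1,\frac{\sqrt\pi}{a_n\varepsilon_w\sqrt m}\Big\}\le\frac{C}{\varepsilon_w(1+a_n\sqrt m)} .$$
Given $(p_w,\theta_w)$, the variable $\alpha_w$ is independent of $c_w$ and has density at most $8/b$.

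Let $\nu$ be the product of the uniform law on count vectors and the uniform law on $[0,1]$. There are at most $(m+1)^{r-1}$ count vectors. Hence the density of $D_w$ given $p_w$, with respect to $\nu$, is at most $CL/\varepsilon_w$. Also $\mathbb E\varepsilon_w^{-1/2}\le C$, because $p_w(1)$ has a bounded density.

*Step 4: The pseudonym.* Let $u=u_1,\dots,u_N$ be the copies of $u$. Generate $\Pi$ as $\Pi_0\sigma$, where $\Pi_0$ is a uniform permutation of $V$ and $\sigma\in\Gamma$ is an independent uniform permutation of the blocks. A tilde denotes relabeling by $\sigma$, so that $\tilde D_{\sigma w}=D_w$ and $\tilde{\mathbf Z}_{\sigma w}=\mathbf Z_w$. Put $\tilde\xi_v(k)=\xi_{\gamma\sigma^{-1}v}(k)$. We give the adversary
$$\mathcal H=(\mathbf p,\tilde D,\tilde\xi,\tilde{\mathbf Z},\Pi_0),$$
which determines $\mathbf Y$.

Since $\gamma\sigma^{-1}$ is uniform on $\Gamma$ and independent of $\sigma$, the array $\tilde\xi$ is independent of $(\mathbf p,D,\sigma)$. Given $(\mathbf p,D,\sigma,\tilde\xi)$, the traces $\tilde{\mathbf Z}_v$ are independent, and the law of each depends only on $(\tilde D_v,\tilde\xi_v)$. So the posterior of $\sigma$ given $\mathcal H$ equals its posterior given $(\mathbf p,\tilde D)$, to which users outside the blocks contribute nothing.

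Apply Lemma 4 to the $N$ blocks, with reference measure $\nu^{\otimes s}$. Step 3 gives $\mu\le(CL)^{s/2}$. Thus $\pi_j=P(\sigma u=u_j\mid\mathcal H)$ satisfies
$$\mathbb E\sum_j\pi_j^2\le7\big(CL/N^{1/s}\big)^{s/4}\to0.\tag{5}$$
The probability of finding $\Pi(u)$ is at most $\mathbb E\max_j\pi_j$, which tends to zero by (5).

*Step 5: The data sample.* The posterior law of $Z_u(k)$ given $\mathcal H$ is $\sum_j\pi_j\mathbf e_{\tilde Z_{u_j}(k)}$. Put $\bar q_w=(1-b)c_w/m+b\mathbf h$. Given $(\mathbf p,\tilde D,\tilde\xi)$, the weights $\pi_j$ are fixed and the terms of this sum are independent. Each coordinate of the sum has conditional variance at most $\sum_j\pi_j^2$, and the conditional mean is
$$\mathbb E[\bar q_u\mid\mathbf p,\tilde D]+\zeta\mathbf e,\qquad \zeta=\sum_j\pi_j\tilde\alpha_{u_j}\tilde\xi_{u_j}(k),\qquad|\zeta|\le b/2 .$$
Moreover, $\mathbb E\|\bar q_u-p_u\|\le C(m^{-1/2}+a_n)\to0$. By (5), the posterior law is therefore $p_u+\zeta\mathbf e+o(1)$ in $L^1$.

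Take conditional expectations given $(\mathbf p,\mathbf Y)$, and use $P(X_u(k)\ne Z_u(k))\le a_n$. The posterior law of $X_u(k)$ given $(\mathbf p,\mathbf Y)$ is then
$$p_u+\mathbb E[\zeta\mid\mathbf p,\mathbf Y]\,\mathbf e+o(1)\quad\text{in }L^1 .$$
Apart from the error term, all its entries are at least $b/2$. Hence every estimator has $P_e(u,k)\ge b/2-o(1)$.

Finally, suppose the $u_j$ are pairwise nonadjacent. Then so are their images under the automorphism $\gamma\sigma^{-1}$, so the variables $\tilde\xi_{u_j}(k)$ are centered and uncorrelated. They are also independent of $(\mathbf p,\tilde D)$. Thus $\mathbb E\zeta^2\le\mathbb E\sum_j\pi_j^2\to0$, and the posterior law of $X_u(k)$ differs from $p_u$ by $o(1)$ in $L^1$. Entropy is bounded and uniformly continuous on the simplex, so $I(X_u(k);\mathbf Y\mid\mathbf p)\to0$. ∎
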